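# How Far Lift-and-Project Can Tighten the Time-Indexed Scheduling ILP with Register Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the time-indexed integer linear program (ILP) for scheduling, the assignment and timing constraints define an integral polytope. Limits on functional units and registers destroy this integrality. We measure a relaxation by its *gap*: the factor by which those limits may have to be raised before a feasible relaxation implies a schedule that meets every timing constraint. Let $n$ be the size of the time-indexed model. We prove two results. (1) For $2\le r\le c\log n/\log\log n$, where $c>0$ is a constant, the worst-case gap at level $r$ of both the Sherali–Adams and the Lasserre hierarchy is $n^{\Theta(1/r)}$. The lower bound needs only an acyclic data flow graph with unit delays, a deadline and a register limit. (2) A lift that is built adaptively, in time polynomial in the size of the model, has gap $(\log n)^{O(\log\log n)}$, and so beats every fixed level. For fixed $\varepsilon>0$, rounding it increases a cost with nonnegative coefficients by at most a factor $1+\varepsilon$ in expectation.

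## I. Introduction

The time-indexed ILP is the standard exact model for scheduling in high-level synthesis. Chaudhuri, Walker and Mitchell [1] proved that its assignment and timing constraints describe an integral polytope. They concluded that further progress must come from inequalities that couple timing with resources. They also singled out the constraints on live variables as the unstructured part of the model, and they observed much more branching when these were present. This paper asks how much tightening such constraints need, and how it can be obtained efficiently.

### A. Background

Timing constraints are part of a design's specification, so we never relax them. We say that a relaxation has gap at most $\alpha$ if, whenever it is feasible, some schedule meets all timing constraints and exceeds no hardware limit by more than a factor $\alpha$.

The systematic way to tighten a 0-1 program is lift-and-project. Level $r$ of the Sherali–Adams hierarchy [2] multiplies each constraint by all products of $r$ literals. The stronger Lasserre hierarchy [3] multiplies it by all squares of polynomials of degree $r$. Both have size $n^{\Theta(r)}$. A compact and nearly exact model would therefore follow if some fixed level had a small gap.

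### B. Previous Work

Live-variable constraints appear in [4] and were simplified in [1]. Optimization over the timing polytope is a minimum cut problem [5]. For sequential schedules without a deadline, the number of registers can be approximated within $O(\log n)$ [6].

With hard timing constraints, the closest problem is min-max $s$–$t$ cut with $m$ cost functions. It has an $m$-approximation [7]. It has no $\log^{1-\delta}m$-approximation unless NP has quasi-polynomial algorithms, and whether the factor $m$ is best possible was asked in [8]. When each cost function counts the cut edges at one vertex, the published ratio is the square root of the number of vertices [9], [10]. For min-max $s$–$t$ *path*, Li, Xu and Zhang [11] obtain a polylogarithmic ratio in quasi-polynomial time.

Hierarchies have been applied to precedence-constrained makespan [12]. Lasserre lower bounds are known for a polynomially solvable single-machine problem [13] and for directed Steiner tree [14].

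We borrow several tools. Exponential shifts, and the count of near-winners in Lemma 2, come from [15]. The alternation of maxima and minima resembles Lasry–Lions regularization [16]. Rounding down a tree, with an inductive bound on exponential moments, follows [17] and [11]. Section V uses the dyadic argument of the Rademacher–Menshov inequality.

### C. Motivation and Outline of the Paper

We show that uniform lifting converges slowly on this model, and that selective lifting does much better. Section II fixes the notation. Section III proves that level $r$ of the Lasserre hierarchy has gap $n^{\Omega(1/r)}$ for $r\le c\log n/\log\log n$ (Theorem 1). Section IV develops a rounding procedure, which shows that this exponent is correct up to a constant (Theorem 2). Section V constructs in polynomial time a lift that the same procedure can round with gap $(\log n)^{O(\log\log n)}$ (Theorem 3). The Lasserre hierarchy needs $\Omega(\log n/(\log\log n)^2)$ levels to match this guarantee.

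## II. Preliminaries

Operations are scheduled in control steps $1,\dots,T$ subject to relations $t(j)\ge t(i)+d_{ij}$. Negative delays express maximum timing constraints. We replace the variables $x_{i,s}$ of [1] by their partial sums $z_{i,s}=\sum_{s'\le s}x_{i,s'}$, with $z_{i,s}=0$ for $s\le0$ and $z_{i,s}=1$ for $s\ge T$. The constraints become

$$z_{i,s}\ge z_{i,s-1},\qquad z_{i,s}\ge z_{j,s+d_{ij}},\tag{A, T}$$

$$\sum_{i\text{ of type }k}(z_{i,s}-z_{i,s-l_k})\le m_k,\qquad \sum_i(z_{i,s}-z_{i^*,s})\le R.\tag{R, L}$$

Here there are $m_k$ units of type $k$, an operation occupies one of them for $l_k$ steps, and there are $R$ registers. The last sum runs over operations whose value is used, and $i^*$ is the consumer of that value. If there are several consumers, $i^*$ is a dummy operation scheduled no earlier than any of them.

Every difference in (R, L) is nonnegative under (A, T). Our upper bounds use only this property.

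*Definition 1:* A *model* has variables $z_v$, $v\in V$, including constants $z_\top=1$ and $z_\bot=0$. It has a list $A$ of $n$ arcs, which includes $(\top,v)$ and $(v,\bot)$ for all $v$. An arc $e=(a,b)$ imposes $\sigma_e:=z_a-z_b\ge0$. There are at most $n$ *rows* $f_j:=\sum_e w_{je}\sigma_e\le1$, with $w\ge0$. A 0-1 vector is *$\alpha$-feasible* if it satisfies all arcs and has $f_j\le\alpha$ for all $j$.

For scheduling, $n$ is polynomial in $T$ and the number of operations. A *literal* is $z_v$ or $1-z_v$, and polynomials are reduced by $z_v^2=z_v$.

*Definition 2:* Let $g$ range over all $\sigma_e$ and all $1-f_j$, and let $\tilde{\mathbb E}$ be a linear functional on polynomials with $\tilde{\mathbb E}[1]=1$.

- It is a level-$r$ *Sherali–Adams* solution if $\tilde{\mathbb E}[\Pi g]\ge0$ for every product $\Pi$ of at most $r$ literals.
- It is a level-$r$ *Lasserre* solution if $\tilde{\mathbb E}[F^2g]\ge0$ whenever $\deg F\le r$, and $\tilde{\mathbb E}[F^2]\ge0$ whenever $\deg F\le r+1$.

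Since $\Pi^2=\Pi$, every Lasserre solution is a Sherali–Adams solution.

## III. The Limits of Uniform Lifting

In this section we construct a graph in which every cut overloads some group of edges. We then describe a random cut in which the overloads are hidden among harmless decoys, so that no low-degree polynomial can locate them. Finally we translate the graph into a data flow graph.

### A. The Graph

Fix $r\ge1$, put $h=80r$, and let $q\ge(18(r+1))^2$ be an integer.

- A *wire* is a path of $h$ edges, labeled $1,\dots,h$.
- A *block of level 1*, or *bundle*, consists of $q$ parallel wires between a left and a right terminal.
- A *block of level $j$*, $2\le j\le h$, consists of $q$ parallel *strands*. Each strand is a series of $q+2$ blocks of level $j-1$, called *children*. The children in positions $2,\dots,q+1$ are *inner*.

Let $G$ be a block of level $h$. A *cut* assigns 0 or 1 to each vertex, with 1 at the left terminal of $G$ and 0 at the right. An edge or block is *split* if its two ends differ. The *load* of a block of level $j$ is its number of split edges with label $j$, divided by $q^{j-1}$.

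*Claim 1:* In every cut, some block has load at least $q/h$.

*Proof:* Every strand of a split block has a split child. Starting from $G$, select one such child per strand, recursively. This selects $q^{h-j}$ blocks of level $j$. The selected bundles contain $q^h$ wires, each with a split edge. Some label $j$ occurs on at least $q^h/h$ of these edges, so some selected block of level $j$ contains at least $q^j/h$ of them. □

### B. A Random Cut

Each block $B$ of level at least 2 draws a uniform parameter $k_B\in\{0,\dots,r\}$. Values are then assigned from the top down, with all choices independent and uniform.

1. A split block of level at least 2 chooses one inner child in each strand. The junctions to the left of that child copy the left terminal, and the others copy the right terminal.
2. An unsplit block of level at least 2 chooses one strand and two distinct children in it. The junctions between these children take the value opposite to the terminals. All other junctions copy the terminals.
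3. An unsplit bundle is constant.
4. In a split bundle, each wire has exactly one split edge. The *sponsor* of the bundle is its lowest unsplit ancestor. If the sponsor is $B$, of level $j$, then $k_B$ randomly chosen wires are split at label 1 and the others at label $j$. A split bundle with no sponsor is an *orphan*, and all its wires are split at label 1.

*Claim 2:* An orphan has load $q$. Every other block has load at most $r+1$.

*Proof:* For bundles this follows from rules 3 and 4. Inside a block of level $j\ge2$, label $j$ is split only in bundles that the block sponsors. There are either none or $2q^{j-2}$ of these, so the load is at most 2. □

*Lemma 1:* Let $F$ be a sum of functions, each depending on the values on at most $r$ wires. For every bundle $\beta$,

$$\mathbb E\big[F^2\,\mathbf 1\{\beta\text{ is an orphan}\}\big]\le \mathbb E[F^2]/q .$$

*Proof:* Let $\beta=B_1\subset\dots\subset B_h=G$ be the blocks containing $\beta$. Let $\theta_j\in\{00,01,10,11\}$ be the values at the terminals of $B_j$. The bundle is an orphan exactly when every $\theta_j$ is $10$. We may assume that $B_1,\dots,B_{h-1}$ are inner, since otherwise this never happens. The event then has probability $q^{1-h}$.

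*Step 1: removing the dependence of labels on these blocks.* Obtain $\tilde z$ from the random cut $z$ by moving the split to label 1 in every wire of every bundle sponsored by some $B_j$. If $\beta$ is an orphan, then $\tilde z=z$.

Condition on the data $\mathcal G$ consisting of all choices except the parameters $k_{B_j}$ and the wire choices in those bundles. For $0\le k\le q$, let $g(k)$ be the conditional mean of $F$ when all these parameters are set to $k$. Then $g(q)=F(\tilde z)$.

Within one bundle, the probability that $i$ given wires are chosen and $i'$ others are not is $(k)_i(q-k)_{i'}/(q)_{i+i'}$, in falling factorials. Different bundles choose independently. Hence $g$ is a polynomial of degree at most $r$, and Lagrange interpolation gives

$$|g(q)|\le\sum_{k=0}^r\frac{q^r\,|g(k)|}{k!\,(r-k)!}\le2q^r\max_{0\le k\le r}|g(k)|.$$

For $k\le r$, the parameters all equal $k$ with probability at least $(r+1)^{-h}$. Thus $g(k)^2\le(r+1)^h\,\mathbb E[F^2\mid\mathcal G]$, and

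$$\mathbb E[F(\tilde z)^2]\le4q^{2r}(r+1)^h\,\mathbb E[F^2].\tag{1}$$

*Step 2: locality.* The sequence $\theta_h,\dots,\theta_1$ is a Markov chain. Let *shell* $j$ consist of the wires of $B_j$ outside $B_{j-1}$, and let shell 1 be $\beta$. In $\tilde z$, a split bundle of a shell either has its sponsor within that shell or uses label 1 throughout.

Given $\theta$, the shells of $\tilde z$ are therefore independent, and the law of shell $j$ depends only on $(\theta_j,\theta_{j-1})$. Sample each shell in advance for every possible value of this pair. This represents $\tilde z$ as $\tilde z(\xi,\theta)$, where $\xi$ is independent of $\theta$ and shell $j$ is determined by $(\xi,\theta_j,\theta_{j-1})$.

*Step 3: extrapolating from likely sequences.* For $y\in\{0,1\}^{h-1}$, put $y_h=1$ and define

$$\theta_j(y)=\begin{cases}10&\text{if }y_j=1,\\ 11&\text{if }y_j=0,\ y_{j+1}=1\text{ and }B_j\text{ is in position }2,\\ 00&\text{otherwise.}\end{cases}$$

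Each transition out of $10$ in this sequence has probability at least $1/q$. Below an unsplit block, an inner child takes each of the four states with probability at least $1/\big(q\binom{q+2}2\big)\ge q^{-3}$. The transition $00\to00$ has probability at least $1/2$. If $y$ has at most $3r$ ones, all but at most $9r+2$ transitions are $00\to00$. For such $y$,

$$\Pr[\theta=\theta(y)]\ge2^{-h}q^{-27r-6}.\tag{2}$$

Shell $j$ depends only on $y_{j-1},y_j,y_{j+1}$. Hence $P_\xi(y)=F(\tilde z(\xi,\theta(y)))$ has degree at most $3r$. By Möbius inversion, $P_\xi(\mathbf 1)$ is a signed sum of at most $3^h$ values $P_\xi(y)$, each at a point with at most $3r$ ones. With (2), this gives

$$P_\xi(\mathbf 1)^2\le18^hq^{27r+6}\,\mathbb E[F(\tilde z)^2\mid\xi].$$

The left side of the lemma equals $q^{1-h}\,\mathbb E[P_\xi(\mathbf 1)^2]$. By (1) it is at most

$$4\,(18(r+1))^h\,q^{29r+7-h}\,\mathbb E[F^2]\le q^{8-11r}\,\mathbb E[F^2]\le\mathbb E[F^2]/q.\qquad\square$$

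### C. From Cuts to Registers

*Theorem 1:* There is a constant $c>0$ with the following property. For all large $n$ and all $1\le r\le c\log n/\log\log n$, there are an acyclic data flow graph with unit delays, a deadline and a register limit $R$ such that:

- the model (A, T, L) has at most $n$ arcs and has a level-$r$ Lasserre solution;
- every schedule that meets the deadline needs at least $n^{c/r}R$ registers.

*Proof:* Let $G$ have $\nu$ vertices, and put $R_0=\nu q^{h-1}$ and $R=(r+3)R_0$. Replace each edge of label $j$ by $\nu q^{h-j}$ copies, and number all copies $1,\dots,E$. A block of level $j$ *owns* the copies of its label-$j$ edges. The number of split copies that it owns is $R_0$ times its load.

*Construction.* Put $Q=\nu E$. Divide the positions $1,2,\dots$ into consecutive *slabs* of length $2Q$. A *phase* is a run of slabs, one for each block. Take $\nu Q+1$ phases, of total length $T_0$, and set the deadline to $T_0+Q$.

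For each vertex $v$, create a chain $o_{v,1}\to\dots\to o_{v,T_0}$. Append $Q$ operations to the chain of the left terminal of $G$, and prepend $Q$ to that of the right terminal. In any schedule, $o_{v,p}$ runs at step $p+\delta_v(p)$, where $\delta_v$ is nondecreasing with values in $[0,Q]$. The two terminals have $\delta\equiv0$ and $\delta\equiv Q$.

Consider a slab with positions $p_0+1,\dots,p_0+2Q$. For each copy $i=\{u,v\}$ owned by its block, add an operation without predecessors. Its value is consumed by $o_{u,p_0+i+1}$ and $o_{v,p_0+i+1}$.

*Every schedule needs many registers.* The delays increase at most $\nu Q$ times in total, so they are all constant during some phase. In that phase two consecutive delay values $x<x'$ satisfy $x'-x\ge Q/(\nu-1)>E$.

Apply Claim 1 to the cut $z_v=\mathbf 1\{\delta_v\le x\}$, and consider the slab of the overloaded block in this phase. Each split copy has its value produced by step $p_0+E+x$ and last consumed after that step. So the number of simultaneously live values is at least

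$$R_0q/h\ge Rq/(320r^2).$$

*The relaxation is feasible.* Turn the random cut into a schedule with $\delta_v\equiv Q(1-z_v)$. Run each added operation one step before its first consumer, and place its dummy at the last consumer. Let $\tilde{\mathbb E}$ be the expectation over this schedule. All conditions of Definition 2 hold automatically, except those for (L).

The chains hold at most $\nu$ live values at any step boundary. The added values of a slab are live only at boundaries within that slab. An unsplit copy $i$ is live at a single boundary, $p_0+i$ or $p_0+i+Q$, and these boundaries are distinct for distinct $i$. In the slab of a block $B$, the number of live values is thus at most $R_0(1+\text{load of }B)$. Outside the slabs it is at most $\nu$. By Claim 2, within the slab of $B$,

$$R-\#\{\text{live values}\}\ \ge\ R_0\big(1-q\,\mathbf 1\{B\text{ is an orphan}\}\big).$$

Each variable of the model is determined by the values on one wire. Lemma 1 therefore applies to every polynomial $F$ of degree at most $r$, and it gives $\tilde{\mathbb E}[F^2(R-\#\{\text{live values}\})]\ge0$.

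*Parameters.* The model has at most $q^{Cr}$ arcs, for an absolute constant $C$. Take $q=\lfloor n^{1/(Cr)}\rfloor$. If $c$ is small and $n$ is large, then $q\ge(320r^2)^2$. So $q$ is admissible, and $q/(320r^2)\ge\sqrt q\ge n^{c/r}$. □

## IV. Rounding a Tree of Lifted Constraints

In this section we identify the lifted constraints that suffice for rounding. They form a tree, in which each node multiplies the constraints of its parent by one more factor.

Fix $0<\varepsilon\le1$, a depth $d\ge1$, and numbers

$$0<\eta\le\frac{\varepsilon}{8d},\qquad \Gamma\ge1,\qquad L=\lceil\ln4n\rceil,\qquad K\ge\frac{50\Gamma L}{\eta},\qquad K^d\ge2n.$$

For every integer $k$, put

$$\Delta_k=\frac\varepsilon8K^{-k},\qquad\tau_k=\frac{10L\Delta_{k+1}}\eta,\qquad M_k=\frac{5\Gamma\tau_{k-2}}\eta,\qquad g_k=(1+\eta)^k.$$

Note that $g_d\le e^{\varepsilon/8}$.

### A. Lift Trees

At even depth, the *lead* of an arc $(a,b)$ is $a$, and $\hat z_v=z_v$. At odd depth, the lead is $b$, and $\hat z_v=1-z_v$. An arc written in place of an element of $V$ stands for its lead.

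*Definition 3:* A *lift tree* is a rooted tree of depth at most $d$. Each node $N$ has a set $U_N\subseteq A$ of *clients*, with $U_{\rm root}=A$. It also has a linear functional $y_N$ on polynomials of degree at most 2. Each child $N'$ of $N$ has a nonempty *center* $X\subseteq A$ and a factor $\pi_{N'}=|X|^{-1}\sum_{e\in X}\hat z_e$, formed at the depth of $N$. For all literals $\lambda$, arcs $e$, rows $j$ and affine functions $g$, we require

$$y_N(\lambda\sigma_e)\ge0,\qquad y_N(1-f_j)\ge0,\qquad y_{N'}(g)=y_N(\pi_{N'}g),\qquad y_{\rm root}(1)=1.\tag{3}$$

These constraints are valid. A 1-feasible point $z^*$ satisfies them if $y_N(g)$ is $g(z^*)$ times the product of the factors $\pi(z^*)$ on the path to $N$.

Every literal is some $\sigma_e$. By (3), each value $y_N(\sigma_e)$ is nonnegative and does not increase down the tree. Define

$$D_N(v,N')=y_N\big(\hat z_v(1-\pi_{N'})+\eta(1-\hat z_v)\pi_{N'}\big)\ge0 .$$

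*Definition 4:* A node of depth $k$ is *awake* if $k<d$ and $y_N(1)\le M_k$. The tree is *complete* if only awake nodes have children, at most $n$ each, and the following holds at every awake node $N$ of depth $k$. Its children have *bonuses* $\beta_{N'}\in[0,\Gamma\tau_k]$ such that, for each $e\in U_N$:

- (C1) some child has $D_N(e,N')\le\beta_{N'}$;
- (C2) every child with $D_N(e,N')\le\beta_{N'}+\tau_k$ has $e\in U_{N'}$.

*Proposition 1:* From a complete lift tree one can sample an $\alpha$-feasible vector $Z$ with $\mathbb E\,\sigma_e(Z)\le(1+\varepsilon)\,y_{\rm root}(\sigma_e)$ for every arc, where

$$\alpha=O\big(d\,\Gamma L^2K^2\eta^{-2}\log(2n/\varepsilon)\big).$$

The expected time is polynomial in the size of the tree and the model.

The next two subsections prove this proposition.

### B. The Rounding Procedure

*Lemma 2:* Let $\gamma>0$, and consider a real matrix with at most $n$ rows and at most $n$ columns. One can add a random shift $\delta_i\in[0,4L\gamma/\eta]$ to each column $i$ so that the following holds in every row. The number of entries within $\gamma$ of the row maximum is always at most $L$, and its mean is at most $1+\eta$.

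The proof is given in Appendix I.

At each node $N$ of depth $k$ that has children, define the scores

$$u_{N'}(v)=\delta_{N'}+g_k\big(\beta_{N'}-D_N(v,N')\big).$$

The shifts come from Lemma 2, with the clients as rows, the children as columns, and $\gamma=2\Delta_{k+1}$. Thus $\delta_{N'}+2\Delta_{k+1}\le\tau_k$. A child whose score at a client $e$ is within $2\Delta_{k+1}$ of the best is a *candidate* for $e$. By (C1) the best score is nonnegative. Hence every candidate satisfies

$$D_N(e,N')\le\beta_{N'}+\tau_k\le2\Gamma\tau_k,\tag{4}$$

and by (C2) it has $e$ as a client.

Draw $\zeta_N$ uniformly from $[-\Delta_k/2,\Delta_k/2]$, and draw one threshold $\theta$ uniformly from $(\Delta_0,1-\Delta_0)$. These draws and the shift vectors of the nodes are all independent. Define

$$\psi_{\rm root}(v)=y_{\rm root}(z_v)-\theta,\qquad\psi_{N'}(v)=\psi_N(v)+\zeta_N+(-1)^ku_{N'}(v).$$

Expanding $D_N$ gives the identity

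$$y_N(\hat z_v)-D_N(v,N')=(1+\eta)\,y_{N'}(\hat z_v)-\eta\,y_{N'}(1).$$

By induction, $\psi_N(v)$ equals $g_ky_N(z_v)$ plus a term independent of $v$. So the *length* of an arc $e=(a,b)$ at $N$ is the deterministic quantity

$$\ell_N(e):=\psi_N(a)-\psi_N(b)=g_k\,y_N(\sigma_e).$$

Set $\Phi_N=\psi_N$ at the leaves. At the other nodes, set

$$\Phi_N=\begin{cases}\max\big(\psi_N-\Delta_k,\ \max_{N'}\Phi_{N'}\big)&k\text{ even},\\ \min\big(\psi_N+\Delta_k,\ \min_{N'}\Phi_{N'}\big)&k\text{ odd}.\end{cases}$$

We output $Z_v=\mathbf 1\{\Phi_{\rm root}(v)>0\}$.

We have $u_{N'}+\Delta_{k+1}\le\frac52\Gamma\tau_k\le\Delta_k/2$. Induction from the leaves then gives

$$|\Phi_N-\psi_N|\le\Delta_k.\tag{5}$$

In particular $Z_\top=1$ and $Z_\bot=0$. Maxima and minima preserve bounds on increments, so

$$0\le\Phi_{\rm root}(a)-\Phi_{\rm root}(b)\le g_d\,y_{\rm root}(\sigma_e).$$

Therefore $Z$ satisfies every arc. Since $\theta$ only translates $\Phi_{\rm root}$,

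$$\mathbb E\,\sigma_e(Z)\le\frac{e^{\varepsilon/8}}{1-\varepsilon/4}\,y_{\rm root}(\sigma_e).\tag{6}$$

### C. Bounding the Rows

Every arc *reaches* the root. An arc that reaches $N$, at depth $k$, is *long* there if $\ell_N(e)\ge\Delta_k$, and *short* otherwise. A short arc goes on to reach each of its candidates. A long arc stops, and it is *charged* at $N$ if $[\psi_N(b),\psi_N(a)]$ meets $[-\Delta_k,\Delta_k]$.

*Claim 3:* If an arc reaches $N$ at depth $k<d$ and is short there, then $N$ is awake.

*Proof:* For $k\le1$ we have $y_N(1)\le1\le M_k$. Otherwise apply (4) to the last two steps of the path. One step has lead $a$ and the other has lead $b$. Since $\eta\,y_{N'}(1-\hat z_e)\le D_N(e,N')$ at each step, both $y_N(1-z_a)$ and $y_N(z_b)$ are at most $2\Gamma\tau_{k-2}/\eta$. Adding $y_N(\sigma_e)<\Delta_k$ gives $y_N(1)\le M_k$. □

*Claim 4:* With probability at least $1-\varepsilon/12$, every arc with $\sigma_e(Z)=1$ is charged at some node.

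*Proof:* For such an arc, $\Phi_{\rm root}(b)\le0<\Phi_{\rm root}(a)$. Suppose it reaches $N$ at depth $k<d$ and is short there. By Claim 3, (C1) and (5), the value of $\Phi_N$ at the lead is attained by a child $N'$. By (5) this child is a candidate. Moreover $[\Phi_{N'}(b),\Phi_{N'}(a)]$ contains $[\Phi_N(b),\Phi_N(a)]$.

Follow such children from the root. If the arc becomes long, it is charged, by (5). Otherwise it is short at depth $d$, which implies $0<\Phi_{\rm root}(a)<\Delta_d$. Over the choice of $\theta$, this happens for some $a$ with probability at most $\frac43n\Delta_d\le\varepsilon/12$. □

Fix a row, with weights $w_e$. Let $Y_N$ be the total weight charged in the subtree of $N$. Let $\mu_N$ be its mean, given $\theta$ and the draws at the proper ancestors of $N$.

*Claim 5:* $\mu_N\le4\sum_{e\text{ reaching }N}w_e\,\ell_N(e)/\Delta_k$.

*Proof:* A long arc contributes at most $w_e\le w_e\ell_N(e)/\Delta_k$. For a short arc, consider the descendants that it reaches and at which it is long. They are determined by the shifts alone. By Lemma 2 and induction, their expected number is at most $g_d$.

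The draw $\zeta_N$ translates $\psi$ at all of them. Given the other draws, the arc is therefore charged at one such node $N''$, of depth $k''$, with probability at most

$$\frac{\ell_{N''}(e)+2\Delta_{k''}}{\Delta_k}\le\frac{3\ell_{N''}(e)}{\Delta_k}\le\frac{3g_d\,\ell_N(e)}{\Delta_k}.$$

Finally, $3g_d^2\le4$. □

*Proof of Proposition 1:* An arc reaches at most $L$ children of $N$. If $N$ has children, then $\sum_ew_ey_N(\sigma_e)\le y_N(1)\le M_k$. Claim 5 gives, for every outcome of the draws at $N$,

$$\sum_{N'}\mu_{N'}\le B:=\frac{5LM_k}{\Delta_{k+1}}=\frac{250\,\Gamma L^2K^2}{\eta^2}.$$

It also gives $\mu_{\rm root}\le4/\Delta_0\le B$.

Put $\lambda_k=1/((k+1)B)$. We show by induction from the leaves that the conditional mean of $e^{\lambda_dY_N}$ is at most $e^{\lambda_k\mu_N}$. Let $Y^0$ be the weight charged at $N$ itself, which is fixed by the conditioning. Let $W=\sum_{N'}\mu_{N'}\in[0,B]$, so that $\mu_N=Y^0+\mathbb EW$. The subtrees are independent once the draws at $N$ are made. By convexity,

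$$\mathbb E\,e^{\lambda_dY_N}\le e^{\lambda_dY^0}\,\mathbb E\,e^{\lambda_{k+1}W}\le\exp\Big(\lambda_dY^0+\frac{e^{1/(k+2)}-1}{B}\,\mathbb EW\Big)\le e^{\lambda_k\mu_N}.$$

Let $\alpha=(d+1)B\,(1+\ln(12n/\varepsilon))$. By Markov's inequality, $Y_{\rm root}>\alpha$ with probability at most $\varepsilon/(12n)$. By a union bound over the rows and Claim 4, $Z$ is $\alpha$-feasible with probability at least $1-\varepsilon/6$.

We repeat the procedure until $Z$ is $\alpha$-feasible. The factor in (6) then becomes $e^{\varepsilon/8}/((1-\varepsilon/4)(1-\varepsilon/6))\le1+\varepsilon$. □

### D. The Gap of the Hierarchies

*Theorem 2:* For $r\ge2$, level $r$ of the Sherali–Adams hierarchy has gap $O(r^5n^{2/(r-1)}\log^5n)$ on every model. Consequently, for $2\le r\le c\log n/\log\log n$, the worst-case gap of both hierarchies is $n^{\Theta(1/r)}$.

*Proof:* Take $d=r-1$, $\varepsilon=\Gamma=1$, $\eta=1/(8d)$ and $K=\max\{400Ld,(2n)^{1/d}\}$. Let $U_N=A$ at all nodes. Give each awake node one child for each center $\{e\}$, with bonus 0. Put $y_N(g)=\tilde{\mathbb E}[\Pi_Ng]$, where $\Pi_N$ is the product of the factors on the path to $N$. These factors are literals, so (3) holds.

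The child with center $\{e\}$ has $D_N(e,N')=0$, so the tree is complete. Proposition 1 gives the bound. In the stated range $\log n\le n^{O(1/r)}$, and Theorem 1 gives the matching lower bound. □

## V. Tightening the Formulation in Polynomial Time

The tree in Theorem 2 may have $n^d$ nodes. In this section we create a node only when the current fractional solution calls for it. Each new node can change that solution and so call for further nodes. We control this effect by making centers large sets, which remain useful until many distances have changed. A quadratic objective then bounds the total change.

*Theorem 3:* Fix $0<\varepsilon\le1$, and let $2\le p\le\lceil\ln 4n\rceil$ be an integer. Suppose we are given a model, a cost $\sum_ec_e\sigma_e$ with all $c_e\ge0$, and a bound $C$. In time $n^{O(p)}$ times a polynomial in the input length, one can either

- prove that no 1-feasible vector has cost at most $C$; or
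- construct a lift tree from which Proposition 1 samples an $\alpha$-feasible vector of expected cost at most $(1+\varepsilon)C$, where

$$\alpha=(\log n)^{O(1+\log\log n/\log p)}.$$

For $p=2$, the time is polynomial and $\alpha=(\log n)^{O(\log\log n)}$. For $p=\lceil\log^\delta n\rceil$ with fixed $0<\delta<1$, the gap is polylogarithmic.

### A. The Algorithm

Put $t_j=2^{p^j}$, and let $J\ge0$ be least with $t_{J+1}\ge n$. Set

$$\eta=\frac{\varepsilon}{8\lceil\log_22n\rceil},\qquad\Gamma=6(11/\eta)^J,\qquad K=\lceil50\Gamma L/\eta\rceil.$$

Let $d$ be least with $K^d\ge2n$. We also use

$$H=\frac{M_k}{\tau_k}=\frac{5\Gamma K^2}\eta,\qquad\kappa=4p+1,\qquad\Lambda=2^{\kappa+6}H^5.$$

At a node $N$ of depth $k$, define $\operatorname{dist}(u,v)=y_N((z_u-z_v)^2)$, which lies in $[0,y_N(1)]$. Write $\operatorname{dist}(e,X)$ for the *average* distance from $e$ to the members of $X$. For a child $N'$ with center $X$,

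$$\eta\operatorname{dist}(e,X)\le D_N(e,N')\le\operatorname{dist}(e,X).\tag{7}$$

The node uses the radii $\rho_j=\tau_k(11/\eta)^{J-j}$ for $0\le j\le J$. It has a *capacity* $s_N\ge|U_N|$, which is $n$ at the root. Each child has a *class* $j$ and capacity $2s_N/t_j$.

We start with the root alone. In each round we solve

$$\min\ \sum_N\omega_N\sum_{e,f\in U_N}\phi_N(e,f)^2,\qquad\omega_N=s_N^{\kappa-2}\Lambda^{-\operatorname{depth}(N)}.\tag{QP}$$

The constraints are (3), the triangle inequalities for every $\operatorname{dist}$, the bound $\sum_ec_ey_{\rm root}(\sigma_e)\le C$, and

$$\phi_N(e,f)\ge\max\{0,\ 1-\operatorname{dist}(e,f)/M_k\}.$$

The last constraints are tight at the optimum. This convex quadratic program can be solved exactly in polynomial time [18]. All its constraints are valid, so if it is infeasible we stop with the first outcome of the theorem. Otherwise we perform one of the following steps at one awake node $N$.

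- **Enlist.** Suppose an unretired child $N'$, of class $j$ and center $X$, has $\operatorname{dist}(e,X)\le7\rho_j/\eta$ for some $e\in U_N\setminus U_{N'}$. Add $e$ to $U_{N'}$ if the capacity allows it. Otherwise mark $N'$ as *retired*. Its variables and constraints remain in (QP).
- **Create.** Suppose some $e\in U_N$ has $\operatorname{dist}(e,X)>6\rho_j$ for every unretired child, where $j$ and $X$ are the class and center of that child. Take the least $j$ for which the ball $\{f\in U_N:\operatorname{dist}(e,f)\le\rho_j\}$ has at least $s_N/t_{j+1}$ members. Add a child of class $j$ with this ball as its center and with no clients.

Such a $j\le J$ exists because $s_N\le n$. If $j\ge1$, minimality gives $s_N/t_j>1$. Hence all capacities are at least 1.

When neither step applies, we prune the tree. For each client of an awake node, keep one unretired child whose center is within distance $6\rho_j$. Give it the bonus $6\rho_j\le\Gamma\tau_k$. Delete all other children and their subtrees. By (7), condition (C1) holds. Condition (C2) holds by (7) because Enlist does not apply.

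The pruned tree is therefore complete. Since $J=O(\log\log n/\log p)$, Proposition 1 gives the stated $\alpha$ and cost. It remains to bound the number of rounds.

### B. The Number of Rounds

A pair $(e,f)\in U_N^2$ *ticks* in the first round in which it appears in (QP). It ticks again whenever $\phi_N(e,f)$ differs by more than $1/H$ from its value at the previous tick. Let $\chi_N$ count the ticks at $N$ other than first ticks.

*Lemma 3:* At any time, the children of $N$ satisfy

$$\sum_{N'}s_{N'}^\kappa\le6\cdot2^\kappa H\,\big(s_N^\kappa+s_N^{\kappa-2}\chi_N\big).$$

The proof is given in Appendix II.

*Proof of Theorem 3:* Consider an initial run of at most $2^{H-1}$ feasible rounds. Let $v_i$ be the optimum of (QP) in round $i$, and put

$$S=\sum_Ns_N^\kappa\Lambda^{-\operatorname{depth}(N)},$$

summed over all nodes created in the run. Since $\phi\le1$, every $v_i$ is at most $S$.

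For $i<i'$, the solution of round $i'$ restricts to a feasible solution of round $i$. First-order optimality in round $i$ gives

$$\sum\omega_N\big(\phi_N^{(i')}(e,f)-\phi_N^{(i)}(e,f)\big)^2\le v_{i'}-v_i,\tag{8}$$

where the sum is over the pairs present in round $i$.

The interval between two consecutive ticks of a pair is a concatenation of at most $2H$ dyadic intervals. By the Cauchy–Schwarz inequality, the squared changes of $\phi$ over these intervals sum to at least $1/(2H^3)$. For a given pair, no dyadic interval is used twice. There are at most $H$ dyadic lengths, and for each length the right sides of (8) sum to at most $S$. Thus

$$\sum_N\omega_N\chi_N\le2H^4S.$$

Lemma 3 now gives

$$S-n^\kappa\le\frac{6\cdot2^\kappa H}{\Lambda}\,(1+2H^4)\,S\le\frac S2 .$$

So $S\le2n^\kappa$, and there are at most $2n^\kappa\Lambda^d$ nodes. Each node accounts for at most $n+2$ steps, so the run has at most $2(n+2)n^\kappa\Lambda^d+1$ rounds.

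This number is far below $2^{H-1}$, because $H\ge10^6L^2/\eta^3$, $\kappa\le5L$, and both $d$ and $\log_2n$ are at most $1/\eta$. The algorithm therefore stops within this many rounds. Finally, $H\le K^3$ and $K^d\le2nK$, and $K=n^{o(1)}$ for fixed $\varepsilon$. Hence $\Lambda^d=n^{O(p)}$. □

### C. Consequences

*Corollary 1:* There is a constant $c'>0$ such that the following holds for large $n$ and $1\le r\le c'\log n/(\log\log n)^2$. The algorithm with $p=2$ proves in polynomial time that the instance of Theorem 1 is infeasible, although its level-$r$ Lasserre relaxation is feasible.

*Proof:* In this range $n^{c/r}$ exceeds $\alpha$, so the second outcome of Theorem 3 cannot occur. □

*Corollary 2:* The following problems have randomized $(\log n)^{O(\log\log n)}$-approximation algorithms that run in expected polynomial time.

1. Minimizing the number of registers under a deadline and minimum and maximum timing constraints, with the number of control steps given in unary.
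2. Min-max $s$–$t$ cut in directed graphs with nonnegative costs, where $n$ counts the vertices, edges and cost functions.

*Proof:* Use binary search on the common right-hand side of the rows. For the second problem, identify $s$ with $\top$ and $t$ with $\bot$. Replace each edge $(u,v)$ by a new variable $z_x$ and arcs $(u,x)$ and $(v,x)$, and put the costs of the edge on $(u,x)$. The least possible value of $z_u-z_x$ is $z_u(1-z_v)$. □

## VI. Summary and Conclusion

With register constraints present, level $r$ of uniform lifting leaves a worst-case gap of $n^{\Theta(1/r)}$ for $2\le r\le c\log n/\log\log n$, and semidefinite constraints do not change this rate. A polylogarithmic gap takes $\Theta(\log n/\log\log n)$ levels. A subpolynomial gap nevertheless needs only polynomially many lifted constraints, provided they are chosen in response to the fractional solution.

The lower bound concerns hierarchies applied to the standard time-indexed model. We have not proved it for arbitrary extended formulations. Our polynomial-time gap is slightly larger than polylogarithmic, and the exponents in the running time are too large for direct practical use.

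## Appendix

### I. Proof of Lemma 2

Draw independent exponential shifts with mean $4\gamma/\eta$. In a fixed row, let $Y$ count the entries within $\gamma$ of the maximum.

Condition on which $j$ entries are largest and on the values of all the others. The $j$ largest entries remain independent. By memorylessness, each of them lies within $\gamma$ of the $(j+1)$st with probability at most $\eta/4$. Hence $\Pr[Y>j]\le(\eta/4)^j$ and $\mathbb E[Y-1]\le\eta/3$.

Some shift exceeds $4L\gamma/\eta$ with probability at most $ne^{-L}\le1/4$. Some row has $Y>L$ with probability at most $n4^{-L}\le1/4$. Resample until neither event occurs. This at most doubles $\mathbb E[Y-1]$. □

### II. Proof of Lemma 3

Fix a class $j$, and write $s=s_N$ and $t=t_{j+1}$. Consider $2t$ consecutively created children of this class. Their centers have at least $s/t$ members each and lie in a set of size at most $s$. By inclusion–exclusion, two of them, $X$ and $X'$, share at least $s/(2t^2)$ members. Suppose they were created from clients $e$ and $e'$ in rounds $i<i'$.

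Call a client $f$ of round $i'$ *displaced* if either

- it was not a client in round $i$; or
- in some round of $(i,i']$ in which $N$ is awake, $\operatorname{dist}(f,X)$ differs by at least $3\rho_j$ from its value in round $i$.

We claim that at least $s/(2t^2)$ clients are displaced.

*Case 1: the child with center $X$ is unretired in round $i'$.* In that round $\operatorname{dist}(e',X)>6\rho_j$, so each $f\in X\cap X'$ has $\operatorname{dist}(f,X)>5\rho_j$. In round $i$ this distance was at most $2\rho_j$.

*Case 2: it has been retired.* A child of class 0 has capacity $s$ and is never retired, so $j\ge1$. More than $2s/t_j$ clients have had $\operatorname{dist}(f,X)\le7\rho_j/\eta$ in an awake round of $(i,i']$. By the minimality of $j$, fewer than $s/t_j$ of them were clients within distance $\rho_{j-1}$ of $e$ in round $i$. In round $i$, each of the others was either not a client or satisfied

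$$\operatorname{dist}(f,X)\ge\rho_{j-1}-\rho_j\ge7\rho_j/\eta+3\rho_j .$$

This proves the claim.

Between two awake rounds, a distance changes by at most $M_k=H\tau_k$. If its pair does not tick, it changes by at most $2\tau_k$. Since $\rho_j\ge\tau_k$, each displaced $f$ has at least $|X|/H$ pairs $(f,x)$, $x\in X$, that tick in $(i,i']$. For a new client these are first ticks.

Each group of $2t$ children thus accounts for at least $s^2/(2Ht^3)$ ticks, and disjoint groups account for different ticks. There are at most $s^2+\chi_N$ ticks in all. So the number of children of class $j$ is at most

$$2t\big(1+2Ht^3(1+\chi_N/s^2)\big)\le6H\,t_j^{4p}\,(1+\chi_N/s^2).$$

Multiply by $(2s/t_j)^\kappa$ and sum over $j$, using $\sum_j1/t_j\le1$. □
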